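# Moments of Causal Effects Across Doses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Researchers often assume that each subject's outcome rises with the dose, or changes with it at a bounded rate. We determine exactly what such an assumption, together with the outcome distributions at all doses, implies about individual causal effects. The outcome distributions are arbitrary, and the doses may form a continuum. The possible joint distributions of two potential outcomes are precisely those lying between the rank-preserving distribution and one extremal distribution. The latter is given by a shortest-path formula in the dose–outcome plane. This yields sharp bounds on all even moments of causal effects and, under monotone response, on all raw moments. One model attains the upper bounds for every order and every dose above a given baseline. We also characterize the joint distributions of any finite number of potential outcomes, which determines the sharp bounds on product moments.

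## 1 Introduction

The average causal effect is only the first moment of the individual effect $Y_t-Y_s$ of moving from dose $s$ to dose $t$. The higher moments describe how this effect differs among subjects. They depend on the joint distribution of $(Y_s,Y_t)$, which experiments do not reveal. Kawakami and Tian (2025) identify these moments, and the product moments of two effects, when the outcome is monotone in its latent variable. Subjects then keep their ranks at every dose. Without that assumption they give Fréchet-type bounds, which Kawakami and Tian (2026) make sharp for even orders.

Subject-matter knowledge usually concerns the shape of the dose–response curve instead. In their three-arm cholesterol application, Kawakami and Tian (2025) explain monotonicity as saying that each increase in dosing frequency helps every patient. This is *monotone treatment response* (MTR; Manski, 1997). It neither implies nor follows from rank preservation, and in general it does not identify the moments. Another common restriction bounds the slope of the response (Kim et al., 2018).

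Under such restrictions, intermediate doses carry information. A subject can move from a low outcome at dose $s$ to a high outcome at dose $t$ only if the distributions in between leave room for the move. We therefore ask:

> (**Question 1**). *Given a shape restriction and the outcome distribution at every dose, which joint distributions of potential outcomes are possible?*
>
> (**Question 2**). *How heterogeneous can the causal effects be?*

For MTR with two doses, the extremal joint distribution is known. It is the directional coupling (Arnold et al., 2020; Nutz and Wang, 2022). Bounds on the distribution function of the effect, or of an ordered sum, are also known for two marginals (Kim, 2014; Chen et al., 2022; Côté and Wang, 2026). With finitely many doses and outcome values, Hashimoto et al. (2026) compute bounds by linear programming, and Koch and Imai (2026) study point identification. Gao et al. (2025) use multi-marginal transport without shape restrictions. To our knowledge, neither an extremal distribution nor a formula for the sharp moment bounds was known for general marginals at three doses, or at a continuum of doses.

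We answer both questions for MTR on any dose set and for slope bounds on an interval of doses. On an interval, under a continuity condition, the answer extends to arbitrary local bounds on joint probabilities. This last case may be unexpected. Fréchet bounds that are improved by side information often fail to be distribution functions, and then no single model attains them (Tankov, 2011; Lux and Papapantoleon, 2017). We show that chaining such bounds along a continuum of doses removes this defect.

The proof builds on a classical fact about permutations: the product of two lower Bruhat intervals is the lower interval of the Demazure product. This follows from the subword property (Björner and Brenti, 2005). The min-plus form of that product appears in Tiskin (2015) and Pflueger (2022), and Defant (2025) extends the product to copulas. We also use the exchange argument of Tchen (1980) and the standard path-crossing argument for Monge arrays (see Burkard et al., 1996). Appendix A proves all of these in the form needed here.

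## 2 Notations and Backgrounds

We write $\bar{\mathbb R}=[-\infty,\infty]$ and $x_+=\max\{x,0\}$. Inequalities between functions are pointwise.

**Models.** Let $T\subseteq\mathbb R$ be the set of doses and $Y_t$ the real potential outcome at dose $t$. The distribution functions $F_t(z)=\mathbb P(Y_t\le z)$, $t\in T$, are known, for example from a randomized experiment. A *model* is a law of $(Y_t)_{t\in T}$ with these marginals. It corresponds to a structural causal model whose latent variable is the response curve.

**Crossing functions.** The joint law of $(Y_s,Y_t)$ is determined by its *crossing function*
$$N_{s,t}(a,b)=\mathbb P(Y_s\le a,\ Y_t>b),\qquad a,b\in\bar{\mathbb R}.$$
Up to the convention for ties, $N_{s,t}(z,z)$ is the probability of necessity and sufficiency (PNS) of Kawakami et al. (2024). The Fréchet inequalities read
$$L_{s,t}(a,b):=\big(F_s(a)-F_t(b)\big)_+\ \le\ N_{s,t}(a,b)\ \le\ \min\{F_s(a),\,1-F_t(b)\}.\tag{1}$$
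The *rank-preserving model* $Y_t=F_t^{-1}(U)$, with $U$ uniform on $(0,1)$, has $N_{s,t}=L_{s,t}$. Every model has $N_{t,t}=L_{t,t}$.

**Min-plus product.** For $A,A':\bar{\mathbb R}^2\to[0,\infty]$, put
$$(A\star A')(a,b)=\inf_{z\in\bar{\mathbb R}}\{A(a,z)+A'(z,b)\}.$$
This product is associative and monotone. Splitting an event according to whether $Y_r>z$ gives
$$N_{s,t}\le N_{s,r}\star N_{r,t}.\tag{2}$$

**Monge functions.** We call $A$ *$\varepsilon$-Monge* if
$$A(a,b)+A(a',b')\le A(a,b')+A(a',b)+\varepsilon\qquad\text{for all }a\le a',\ b\le b',$$
and *Monge* if this holds with $\varepsilon=0$. Crossing functions are Monge, because
$$\mathbb P(a<Y_s\le a',\ b<Y_t\le b')=N_{s,t}(a,b')+N_{s,t}(a',b)-N_{s,t}(a,b)-N_{s,t}(a',b').\tag{3}$$

## 3 Joint Distribution of Potential Outcomes Across Doses

This section answers Question 1.

### 3.1 Definition of the path bound

**Definition 1 (Restriction).** A restriction is a family of functions $B_{s,t}:\bar{\mathbb R}^2\to[0,\infty]$, for $s<t$ in $T$, that vanish at $(-\infty,-\infty)$ and $(\infty,\infty)$. A model is *admissible* if $N_{s,t}\le B_{s,t}$ for all $s<t$.

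**Assumption 1 (Locality and compatibility).** We have $B_{s,r}\star B_{r,t}\le B_{s,t}$ for all $s<r<t$ in $T$, and some admissible model exists.

Locality says that the restrictions between nearby doses imply those between distant doses. By (1), an admissible model exists exactly when the rank-preserving model is admissible.

The following restrictions are local. Here $h=t-s$, and unspecified values of $B$ are $\infty$.

**(R1) Monotone response.** The condition that $Y_s\le Y_t$ almost surely corresponds to
$$B_{s,t}(z,z)=F_s(z)-F_t(z).$$
Adding $\kappa h$ to this value allows a share $\kappa h$ of subjects to cross each threshold downward. Both versions are Monge, as is every function that is infinite off the diagonal.

**(R2) Slope bounds.** For finite $l<u$, the condition that $lh\le Y_t-Y_s\le uh$ almost surely corresponds to
$$B_{s,t}(z,z+uh)=0,\qquad B_{s,t}(z,z+lh)=F_s(z)-F_t(z+lh).$$

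**(R3) Bounds between neighbouring doses.** If $T$ is finite, any bounds imposed only between neighbouring doses are local. An example is positive quadrant dependence, $B_{s,t}(a,b)=F_s(a)(1-F_t(b))$, which is Monge.

The pointwise minimum of two local restrictions is local, so restrictions can be combined.

**Definition 2 (Path bound).** For $s<t$, let
$$D_{s,t}=\inf\ L_{t_0,t_0}\star B_{t_0,t_1}\star L_{t_1,t_1}\star\cdots\star B_{t_{n-1},t_n}\star L_{t_n,t_n},\tag{4}$$
where the infimum runs over all finite chains $s=t_0<\dots<t_n=t$ in $T$.

Thus $D_{s,t}(a,b)$ is the least cost of a path from $(s,a)$ to $(t,b)$ in the dose–outcome plane. A subject who starts below the path and ends above it must cross it somewhere. The cost of each step bounds the share of subjects who cross at that step.

**Assumption 2.** At least one of the following holds.

- **(A)** Every $B_{s,t}$ is Monge.
- **(B)** $T$ is an interval and the restriction is (R2).
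- **(C)** For all $s<t$ and $\varepsilon>0$, some chain from $s$ to $t$ has $D_{t_{i-1},t_i}\le L_{t_{i-1},t_i}+\varepsilon$ at every step.

Case (A) covers MTR on any dose set. Cases (A) and (B) require no regularity of the marginals.

Case (C) says that nearby doses nearly preserve ranks, and it places no condition on the form of $B$. It holds if $T$ is an interval, $F_t(z)$ is jointly continuous, and the restriction combines MTR or slope bounds with any other local bounds. Indeed, $D_{s,t}-L_{s,t}$ is then at most $\sup_z|F_s(z)-F_t(z)|$ or $\sup_z|F_s(z-uh)-F_t(z)|$, respectively.

### 3.2 Identification of the set of joint distributions

**Lemma 1.** Under Assumption 1, every admissible model satisfies $N_{s,t}\le D_{s,t}\le B_{s,t}$, and
$$D_{s,t}=D_{s,r}\star D_{r,t}\qquad(s<r<t).\tag{5}$$
If Assumption 2 also holds, then $D_{s,t}$ is the crossing function of a joint distribution with marginals $F_s$ and $F_t$.

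The next lemma shows that inequality (2) loses nothing.

**Lemma 2.** Let $A$ be the crossing function of a coupling of $(\mu_1,\mu_2)$, and $A'$ that of a coupling of $(\mu_2,\mu_3)$, where the $\mu_i$ are probability laws on $\mathbb R$.

1. Some triple $(V_1,V_2,V_3)$ with these marginals has $N_{1,2}=A$, $N_{2,3}\le A'$ and $N_{1,3}=A\star A'$.
2. Let $\gamma$ be a coupling of $(\mu_1,\mu_3)$ whose crossing function satisfies $N_\gamma\le A\star A'$. Then some triple with these marginals has $(V_1,V_3)\sim\gamma$, $N_{1,2}\le A$ and $N_{2,3}\le A'$.

These lemmas give the two main results.

**Theorem 1 (Identified set).** Suppose Assumptions 1 and 2 hold, and let $t_0<\dots<t_k$ be doses. A law of $(Y_{t_0},\dots,Y_{t_k})$ with the given marginals arises from an admissible model if and only if
$$N_{t_{i-1},t_i}\le D_{t_{i-1},t_i}\qquad(i=1,\dots,k).$$
In particular, the possible laws of $(Y_s,Y_t)$ are exactly the couplings with $L_{s,t}\le N_{s,t}\le D_{s,t}$, and both endpoints are attained.

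**Theorem 2 (Extremal model).** Suppose Assumptions 1 and 2 hold, and fix a baseline dose $s$. There is one admissible model in which
$$\mathbb P(Y_s\le a,\ Y_t>b)=D_{s,t}(a,b)\qquad\text{for all }t>s\text{ and all }a,b.$$

**Remark.** Assumption 2 cannot be dropped. Let $T=\{0,1\}$, let both marginals be uniform on $\{1,2,3\}$, and require $|Y_1-Y_0|\le1$. Exchanging the values 1 and 2 gives $N_{0,1}(1,1)=1/3$. Exchanging 2 and 3 gives $N_{0,1}(2,2)=1/3$. No admissible model attains both, since the first equality forces every subject at 2 to move to 1. So slope bounds can fail to have an extremal model on a finite dose set, although they always have one on an interval.

### 3.3 Computing the path bound

We treat MTR and slope bounds together by taking $l=0$ and $u=\infty$ for MTR. A *zigzag* is a path that moves forward in dose through finitely many segments of slope $l$ or $u$, with corners at doses in $T$. Slope $\infty$ means vertically upward. The *cost* of a zigzag is the total decrease of $(r,z)\mapsto F_r(z)$ along its segments of slope $l$.

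**Theorem 3 (Zigzag formula).** Assume MTR on any dose set, or slope bounds on an interval, and suppose an admissible model exists. Let $a,b$ be real and $h=t-s>0$.

**(i)** If $b>a+uh$, then $D_{s,t}(a,b)=0$. If $b<a+lh$, then $D_{s,t}(a,b)=F_s(a)-F_t(b)$. Otherwise $D_{s,t}(a,b)$ is the infimum of the costs of zigzags from $(s,a)$ to $(t,b)$. Under MTR this reads, for $a\le b$,
$$D_{s,t}(a,b)=\inf_{\substack{s=t_0<\dots<t_n=t\\ a\le z_1\le\dots\le z_n\le b}}\ \sum_{i=1}^n\big\{F_{t_{i-1}}(z_i)-F_{t_i}(z_i)\big\}.\tag{6}$$

**(ii)** Suppose also that $T$ is an interval and $F_t(z)=F(z-\beta t)$, where $F$ has a unimodal density and $l<\beta<u$. For $lh\le b-a\le uh$, put
$$a'=a-\beta s,\qquad b'=b-\beta t,\qquad d=(\beta-l)\,\frac{uh-(b-a)}{u-l},$$
with $d=\beta h$ under MTR. Then
$$D_{s,t}(a,b)=\min\{F(a')-F(a'-d),\ F(b'+d)-F(b')\}.\tag{7}$$

Each term of (6) is a PNS that MTR identifies. The sharp bound is therefore the smallest sum of PNS values along a rising staircase. With two doses, (6) reduces to the known formula for the directional coupling.

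## 4 Moments of Causal Effects

This section answers Question 2. Let $\Delta^*_{s,t}$ denote the effect $Y_t-Y_s$ under the joint law with crossing function $D_{s,t}$.

### 4.1 Bounding the moments of causal effects

For an integer $m\ge2$ and a centre $c\in\mathbb R$, define
$$\sigma_L^{(m)}=\int_0^1\big(F_t^{-1}(v)-F_s^{-1}(v)-c\big)^m\,dv,$$
$$\sigma_U^{(m)}=\sigma_L^{(m)}+m(m-1)\iint(b-a-c)^{m-2}\,\{D_{s,t}(a,b)-L_{s,t}(a,b)\}\,da\,db.\tag{8}$$
Taking $c=0$ gives raw moments. Taking $c$ to be the average causal effect gives central moments.

**Theorem 4 (Sharp bounds on the moments).** Suppose Assumptions 1 and 2 hold, and $F_s$ and $F_t$ have finite $m$-th absolute moments. Suppose that $m$ is even, or that the restriction forces $Y_t-Y_s\ge c$. Then the possible values of $\mathbb E[(Y_t-Y_s-c)^m]$ form exactly the interval $[\sigma_L^{(m)},\sigma_U^{(m)}]$.

The rank-preserving model attains all the lower bounds. The model of Theorem 2 attains all the upper bounds with baseline $s$. Moreover, every admissible model satisfies $\mathbb E\,\varphi(Y_t-Y_s)\le\mathbb E\,\varphi(\Delta^*_{s,t})$ for every convex $\varphi$.

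Under MTR, the theorem covers raw moments of every order, and
$$\sup\ \mathbb E[(Y_t-Y_s)^m]=m(m-1)\iint_{a<b}(b-a)^{m-2}D_{s,t}(a,b)\,da\,db.\tag{9}$$
The value that Kawakami and Tian (2025) identify under rank preservation is the lower endpoint of the sharp interval under MTR.

**Example 1.** (Intermediate doses can identify the effect.) Assume MTR with $T=\{0,\dots,n\}$, and let $Y_k$ be uniform on $\{1,\dots,n+1\}\setminus\{n+1-k\}$. If only doses $0$ and $n$ are used, the sharp interval for $\operatorname{Var}(Y_n-Y_0)$ is $[0,n-1]$. With all doses it is $\{0\}$. At step $k$, only subjects at $n+1-k$ can move, and each moves up by one. Every subject therefore has total effect $1$.

The gain can also be zero. Under MTR alone, (7) agrees with the two-dose formula, so intermediate doses add nothing in these unimodal location families.

**Example 2.** (A truncation law.) Let $T$ be an interval and $Y_t\sim\beta t+\xi$, where $\xi$ has a symmetric unimodal density. Suppose every subject's slope lies in $[\beta-\lambda,\beta+\lambda]$. Then
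$$\Delta^*_{s,t}\ \sim\ \beta h+\max\{-\lambda h,\ \min\{2\xi,\lambda h\}\}.\tag{10}$$
The sharp upper bound on each even central moment is therefore $\mathbb E[\min\{2|\xi|,\lambda h\}^m]$. For $\xi$ uniform on $[-1,1]$ and $\lambda h=1$, the bounds on the variance compare as follows.

| Information used | Sharp upper bound |
|---|---|
| Two marginals | $4/3$ |
| Two marginals and the slope bounds | $1$ |
| All marginals and the slope bounds | $2/3$ |

The first value is attained by reflecting $[-1,1]$, and the second by exchanging its two halves.

### 4.2 Bounding the product moments of causal effects

**Theorem 5 (Sharp bounds on the product moments).** Suppose Assumptions 1 and 2 hold and the marginals have finite second moments. The sharp bounds on
$$\rho=\mathbb E[(Y_t-Y_s)(Y_{t'}-Y_{s'})]$$
are its minimum and maximum over the laws that Theorem 1 describes for the doses $\{s,t,s',t'\}$.

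Suppose in addition that $s<t<s'<t'$ and that $D_{t,s'}$ equals the upper bound in (1). Let $Q$ and $Q'$ be the quantile functions of $\Delta^*_{s,t}$ and $\Delta^*_{s',t'}$. Then the sharp bounds are
$$\int_0^1Q(v)\,Q'(1-v)\,dv\ \le\ \rho\ \le\ \int_0^1Q(v)\,Q'(v)\,dv.$$

A problem with a continuum of marginals thus reduces exactly to a linear program with at most four. Subtracting the product of the two average effects gives the sharp bounds on the covariance.

## 5 Estimation

Consider MTR with $R$ doses $t_0<\dots<t_{R-1}$, outcomes in $[0,1]$, and $n_k$ independent observations at dose $t_k$. For $a\le b$, formula (6) is evaluated by the recursion
$$D_{t_0,t_k}(a,b)=\inf_{a\le z\le b}\big\{D_{t_0,t_{k-1}}(a,z)+F_{t_{k-1}}(z)-F_{t_k}(z)\big\},$$
started from $D_{t_0,t_0}(a,z)=0$. With empirical distribution functions $\hat F_{t_k}$ on $n$ distinct values, running minima evaluate it in $O(Rn^2)$ operations.

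Replacing $F$ by $\hat F$ changes each sum in (6) by at most $2\sum_k\|\hat F_{t_k}-F_{t_k}\|_\infty$. The weight in (9) integrates to one over $0<a<b<1$. We apply the inequality $\mathbb P(\|\hat F_{t_k}-F_{t_k}\|_\infty>x)\le2e^{-2n_kx^2}$ (Massart, 1990). With probability at least $1-\alpha$, the plug-in estimate of (9) then has error at most
$$\sum_{k}\sqrt{2\log(2R/\alpha)/n_k},$$
simultaneously for all orders $m$ and all pairs of doses.

## 6 Conclusion

Under monotone response, and under slope bounds or continuous local restrictions on an interval of doses, one path bound summarizes everything that the other doses say about two potential outcomes. This bound is itself a joint distribution. It determines the entire identified set and the most dispersed distribution of causal effects.

Some cases remain open. Skewness, kurtosis and general product moments are determined by Theorem 1, but we give no general closed form for them. Slope bounds on a finite dose set need not have an extremal model. Concavity restrictions and vector-valued treatments fall outside our framework. Estimation with a continuous dose is left for future work.

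## Appendix A Proofs

We first record two facts.

**Fact 1.** *If $A$ and $A'$ are $\varepsilon$-Monge, then $A\star A'$ is $\varepsilon$-Monge with the same $\varepsilon$.*

Let $a\le a'$ and $b\le b'$, and consider routes $a\to z\to b'$ and $a'\to z'\to b$. If $z\le z'$, exchange their endpoints and apply the inequality for $A'$. If $z>z'$, exchange their starting points and apply the inequality for $A$. In both cases we obtain routes from $a$ to $b$ and from $a'$ to $b'$ whose total cost has grown by at most $\varepsilon$. Taking infima proves the fact.

**Fact 2.** *The laws of a family of real variables with prescribed marginals form a weakly compact set, on which each value $N_{s,t}(a,b)$ is continuous.*

These laws form a closed subset of the probability laws on a product of copies of the compact space $\bar{\mathbb R}$. The indicator of a half-line can be approximated, in $L^1$ of its fixed marginal, by continuous $[0,1]$-valued functions. Hence $N_{s,t}(a,b)$ is a uniform limit of continuous functionals on this set.

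### Proof of Lemma 1

The bound $N_{s,t}\le D_{s,t}$ follows by iterating (2). Since $L_{r,r}(z,z)=0$, we have $D_{s,t}\le B_{s,t}$, and locality gives
$$B_{s,r}\star L_{r,r}\star B_{r,t}\le B_{s,t}.$$
So refining a chain never increases the product in (4). Because $L_{r,r}\star L_{r,r}=L_{r,r}$, the function $D_{s,r}\star D_{r,t}$ is the infimum over chains through $r$. This proves (5).

Next we show that $D_{s,t}$ is Monge.

*Case (A).* Every product in (4) is Monge by Fact 1. Any two chains have a common refinement, so the infimum is Monge too.

*Case (B).* Let $a\le a'$ and $b\le b'$. Take finite-cost paths in (4) from $a$ to $b'$ and from $a'$ to $b$. Their steps are vertical, have slope $l$ or $u$, or run along $\pm\infty$. Subdividing a nonvertical step does not change its cost.

Refine both paths to a common chain. Then add every dose at which two of their segments of different slopes meet. These doses belong to $T$ because $T$ is an interval.

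The first path starts weakly below the second and ends weakly above it. If they coincide at some stage, exchange their remainders at no cost. Otherwise their order reverses during a vertical step, at some dose $r$. Exchange their remainders there, using the Monge inequality for $L_{r,r}$. Either way we obtain paths from $a$ to $b$ and from $a'$ to $b'$ of no greater total cost.

*Case (C).* The rank-preserving model is admissible, so $L\le D$. Along the given chain, $L\le D\le L+\varepsilon$, so each factor is $2\varepsilon$-Monge. By (5) and Fact 1, $D_{s,t}$ is $2\varepsilon$-Monge, whatever the length of the chain. Let $\varepsilon\to0$.

It remains to check the marginals. We have $D_{s,t}\ge L_{s,t}$, and the paths along $-\infty$ and $+\infty$ give $D_{s,t}(a,b)\le\min\{F_s(a),1-F_t(b)\}$. These two bounds coincide when $a$ or $b$ is infinite. The identity $D_{s,t}=L_{s,s}\star D_{s,t}\star L_{t,t}$ gives
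$$|D_{s,t}(a,b)-D_{s,t}(a',b')|\le|F_s(a)-F_s(a')|+|F_t(b)-F_t(b')|.$$
Thus $F_s(a)-D_{s,t}(a,b)$ is right-continuous and has the required limits at infinity. Its rectangle increments are nonnegative by the Monge property. It is therefore a joint distribution function with marginals $F_s$ and $F_t$. ∎

### Proof of Lemma 2

**Step 1: permutations.** For a permutation $w$ of $\{1,\dots,n\}$, put
$$c_w(i,j)=\#\{k\le i:\ w(k)>j\},\qquad 0\le i,j\le n.$$
In this step, $\star$ minimizes over $\{0,\dots,n\}$, and $wv$ means first $w$ and then $v$. As in (2), $c_{wv}\le c_w\star c_v$. Since $c_w(i,\cdot)$ decreases in steps of $0$ or $1$, we have $c_w\star c_{\rm id}=c_w$.

Let $\tau$ exchange $j$ and $j+1$. Then $c_\tau(k,j')=(k-j')_+$, except that $c_\tau(j,j)=1$. Hence $c_w\star c_\tau$ agrees with $c_w$ outside column $j$, and
$$(c_w\star c_\tau)(i,j)=\min\{c_w(i,j-1),\ c_w(i,j+1)+1\}.$$
The right side equals $c_w(i,j+1)+1$ if $\min\{w^{-1}(j),w^{-1}(j+1)\}\le i$, and $c_w(i,j+1)$ otherwise. Therefore
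$$c_w\star c_\tau=c_{w'},\quad\text{where $w'$ is whichever of $w$ and $w\tau$ has more inversions.}\tag{11}$$

By bubble sort, any $v$ is a product $\tau_1\cdots\tau_q$ of adjacent transpositions, each adding one inversion. Then (11) gives $c_v=c_{\tau_1}\star\cdots\star c_{\tau_q}$. Applying (11) repeatedly, starting from $w$, gives
$$c_w\star c_v=c_{wv'},\qquad c_{v'}\le c_v,\tag{12}$$
where $v'$ is the product of a subsequence of the $\tau_i$. The inequality holds because $c_{\rm id}\le c_{\tau_i}$ and $\star$ is monotone.

**Step 2: part 1 for finite supports.** Suppose first that all masses of the two couplings are multiples of $1/n$, and represent each coupling by $n$ units.

- Rank the units of the first coupling by $V_1$. Rank them also by $V_2$, breaking ties by decreasing $V_1$-rank. Let $w$ map the first rank to the second.
- Rank the units of the second coupling by $V_3$. Rank them also by $V_2$, breaking ties by decreasing $V_3$-rank. Let $v$ map the $V_2$-rank to the $V_3$-rank.

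If $G_i$ is the distribution function of $\mu_i$, then
$$nA(a,z)=c_w(nG_1(a),nG_2(z)),\qquad nA'(z,b)=c_v(nG_2(z),nG_3(b)).$$
The increment of $k\mapsto c_w(i,k)+c_v(k,j)$ at $k$ is $\mathbb I(v(k)>j)-\mathbb I(w^{-1}(k)\le i)$. By the tie-breaking rules, this is nonincreasing within each block of tied $V_2$-values. So the minimum over $k$ is attained at a block boundary $k=nG_2(z)$, and
$$n(A\star A')(a,b)=(c_w\star c_v)(nG_1(a),nG_3(b)).$$
Take $v'$ from (12), draw $k$ uniformly, and give $V_1,V_2,V_3$ the values of ranks $k$, $w(k)$ and $v'(w(k))$. This triple has the required properties.

For real masses, glue the two couplings along $V_2$ and approximate the resulting law by rational laws on the same finite set. Apply the construction to each and pass to a convergent subsequence. The product $A\star A'$ is a finite minimum, so it converges too.

**Step 3: part 2 for finite supports.** Label the values of $V_1$ by $1,\dots,I$ and those of $V_3$ by $1,\dots,J$. Consider the triples with the given marginals such that
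$$N_{1,2}\le A,\qquad N_{2,3}\le A',\qquad N_{1,3}\ge N_\gamma.$$
They form a compact set, which is nonempty by Step 2. Choose one that minimizes $\sum_{i,j}N_{1,3}(i,j)$. Let $p$ be its law of $(V_1,V_3)$, and put $\delta=N_{1,3}-N_\gamma\ge0$. The function $\delta$ vanishes on the boundary of $\{0,\dots,I\}\times\{0,\dots,J\}$.

Suppose $\delta\ne0$. Let $i$ be the least index with $\delta(i,\cdot)\neq0$, and $j$ the greatest with $\delta(i,j)>0$. By (3), $p(i,j+1)\ge\delta(i,j)>0$.

Let $i_1>i$ be least with $\delta(i_1,j)=0$. Let $j_0<j$ be greatest such that $\delta(r,j_0)=0$ for some $r\in[i,i_1)$, and fix such an $r$. By (3),
$$(p-\gamma)\big((r,i_1]\times(j_0,j]\big)=\delta(i_1,j_0)+\delta(r,j)>0.$$
So $p(i',j')>0$ for some $i<i'\le i_1$ and $j_0<j'\le j$. By construction, $\delta>0$ on $[i,i')\times[j',j]$.

Choose triples $(i,y,j+1)$ and $(i',y',j')$ of positive mass. Move a small mass $\eta$ from each of them to
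$$(i,\ \min\{y,y'\},\ j')\qquad\text{and}\qquad(i',\ \max\{y,y'\},\ j+1).$$
The marginals are unchanged. Sorting two pairs of values never increases a crossing function, so $N_{1,2}$ and $N_{2,3}$ do not increase. The function $N_{1,3}$ decreases by $\eta$ exactly on $[i,i')\times[j',j]$. For small $\eta$ this contradicts minimality. Hence $\delta=0$ and $p=\gamma$.

**Step 4: arbitrary marginals.** Let $Z\subset\bar{\mathbb R}$ be finite and contain $\pm\infty$. Coarsen each variable to the cells cut out by $Z$. Apply Step 2, then restore the marginals by sampling within cells. Minimizing over $Z$ alone can only increase $A\star A'$, so the resulting triple satisfies
$$N_{1,2}=A,\qquad N_{2,3}\le A',\qquad N_{1,3}\ge A\star A'\qquad\text{on }Z^2.$$
By Fact 2, these conditions define nonempty compact sets, which shrink as $Z$ grows. They therefore have a common element. Together with (2), this proves part 1.

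For part 2, use Step 3 in the same way, with the conditions $N_{1,2}\le A$, $N_{2,3}\le A'$ and $N_{1,3}=N_\gamma$ on $Z^2$. ∎

### Proof of Theorems 1 and 2

Necessity in Theorem 1 follows from Lemma 1.

For the existence claims, it suffices to work on each finite set $G\subseteq T$ that contains the distinguished doses. Indeed, a law on $G$ extends to a model by adding independent coordinates. The requirements on $G$ define closed sets of models that shrink as $G$ grows, so Fact 2 supplies a model meeting all of them.

On $G$, it suffices to ensure $N\le D$ for neighbouring doses. Then (2) and (5) give $N\le D\le B$ for all pairs in $G$. Doses of $G$ outside the range under consideration can be attached one at a time, using the rank-preserving coupling with their neighbour.

*Theorem 1.* Let $r_0<\dots<r_q$ be the points of $G$ from $t_{i-1}$ to $t_i$. We claim that any law of $(Y_{r_0},Y_{r_q})$ with $N\le D_{r_0,r_q}$ extends to all these points, with $N\le D$ for neighbours.

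The claim is trivial for $q=1$. For $q>1$, Lemma 1 shows that $D_{r_0,r_q}=D_{r_0,r_{q-1}}\star D_{r_{q-1},r_q}$ and that both factors are crossing functions. Part 2 of Lemma 2 inserts $Y_{r_{q-1}}$ with
$$N_{r_0,r_{q-1}}\le D_{r_0,r_{q-1}},\qquad N_{r_{q-1},r_q}\le D_{r_{q-1},r_q}.$$
Apply induction to the pair $(Y_{r_0},Y_{r_{q-1}})$ and glue along that pair. This proves the claim.

Now draw $(Y_{t_0},\dots,Y_{t_k})$ from the prescribed law, and fill each gap from its conditional law given its two endpoints.

*Theorem 2.* Let $s=r_0<\dots<r_q$ be the points of $G$ at or above $s$. Give $(Y_s,Y_{r_1})$ the crossing function $D_{s,r_1}$. Suppose the variables up to $r_j$ have been constructed with $N_{s,r_j}=D_{s,r_j}$. Part 1 of Lemma 2 gives a triple with that same law of $(Y_s,Y_{r_j})$, and with
$$N_{r_j,r_{j+1}}\le D_{r_j,r_{j+1}},\qquad N_{s,r_{j+1}}=D_{s,r_j}\star D_{r_j,r_{j+1}}=D_{s,r_{j+1}}.$$
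Draw $Y_{r_{j+1}}$ from its conditional law given $(Y_s,Y_{r_j})$ in this triple, and continue. ∎

### Proof of Theorem 3

**(i)** Since an admissible model exists, $F_r(z)$ is nonincreasing along lines of slope $l$ and nondecreasing along lines of slope $u$.

Fix $(s,a)$, and call the set of points reachable from it by zigzags the *cone*. Let $g(r,z)$ be the value claimed for $D_{s,r}(a,z)$, with $g(s,z)=L_{s,s}(a,z)$. The three formulas agree on the edges of the cone. Zigzags are among the paths in (4), as are paths that follow an edge of the cone and then move vertically. Hence $D_{s,t}(a,b)\le g(t,b)$.

For the converse, put
$$\tilde g(r,z)=g(r,z)+F_r(z)-F_s(a).$$
In the cone, $\tilde g$ is the infimum over zigzags of the total increase of $F$ along their segments of slope $u$. Below the cone it is $0$, and above the cone it is $F_r(z)-F_s(a)$. We check that no step between finite points raises $g$ by more than its cost. We may split a step where it meets an edge of the cone.

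*Upward steps and steps of slope $u$* cost nothing, so we need $g$ not to increase. Outside the cone, this follows from the formulas and the monotonicity of $F$. In the cone, a step of slope $u$ can be appended to any zigzag. For an upward step with $u<\infty$, any zigzag to the lower point meets the line of slope $u$ through the upper point. Following that line from the meeting point gives a zigzag of no greater cost.

*Downward steps and steps of slope $l$* cost the decrease of $F$, so we need $\tilde g$ not to increase. Outside the cone, this again follows from the formulas. In the cone, a step of slope $l$ can be appended. For a downward step, any zigzag to the upper point meets the line of slope $l$ through the lower point at a dose in $T$. Following that line from there does not raise the total increase along segments of slope $u$.

Since $g(s,a)=0$, every path through finite points costs at least $g(t,b)$.

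A path that touches $-\infty$ or $+\infty$ costs at least $\min\{F_s(a),1-F_t(b)\}$, because each step costs at least the decrease of $F$. This is also at least $g(t,b)$. Outside the cone that is immediate, and in the cone it follows from the two zigzags with one corner. Thus $D_{s,t}(a,b)=g(t,b)$.

**(ii)** Use the coordinate $z-\beta r$. A zigzag then runs from $a'$ to $b'$ by free upward moves and by downward moves of total length $d$. Each downward move costs the $F$-mass that it sweeps. The possible costs are therefore
$$\sum_{i=1}^n\{F(x_i-d_{i-1})-F(x_i-d_i)\},$$
where $0=d_0\le\dots\le d_n=d$ and $a'\le x_1\le\dots\le x_n\le b'+d$.

For a unimodal density $f$ and $w\ge0$, the window mass $F(x+w)-F(x)$ is quasi-concave in $x$. Indeed, $f(x+w)-f(x)$ is nonnegative while the window lies left of the mode. It is nonincreasing while the window contains the mode, and nonpositive afterwards.

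If $n>1$, the cost depends on $d_1$ through the window mass $F(x_2-d_1)-F(x_1-d_1)$. So we can move $d_1$ to $d_0$ or to $d_2$ without increasing the cost, which removes one term. When $n=1$, the cost is a window mass in $x_1$ and is least at $x_1=a'$ or $x_1=b'+d$. This gives (7). ∎

### Proof of Theorem 4

We use Hoeffding-type identities, as in Cambanis et al. (1976). Let $\Delta=Y_t-Y_s$. Fubini's theorem gives
$$\mathbb E(\Delta-c)_+=\int N_{s,t}(a,a+c)\,da.\tag{13}$$
The mean of $\Delta$ is fixed and $N_{s,t}\le D_{s,t}$, so $\Delta$ is dominated by $\Delta^*_{s,t}$ in convex order.

In the same way,
$$\mathbb E(\Delta-c)_+^m=m(m-1)\iint_{b-a>c}(b-a-c)^{m-2}\,N_{s,t}(a,b)\,da\,db,$$
$$\mathbb E(c-\Delta)_+^m=m(m-1)\iint_{b-a<c}(a+c-b)^{m-2}\,\mathbb P(Y_s>a,\,Y_t\le b)\,da\,db.$$
Here $\mathbb P(Y_s>a,Y_t\le b)=N_{s,t}(a,b)-F_s(a)+F_t(b)$, and both integrals are finite. Subtracting their values in the rank-preserving model gives
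$$\mathbb E(\Delta-c)^m=\sigma_L^{(m)}+m(m-1)\iint(b-a-c)^{m-2}\,(N_{s,t}-L_{s,t})(a,b)\,da\,db.$$

If $m$ is even, the weight is nonnegative. If the restriction forces $\Delta\ge c$, then $N_{s,t}=L_{s,t}$ on $\{b-a\le c\}$ in every admissible model, and the weight is nonnegative elsewhere. In both cases the bounds follow from $L_{s,t}\le N_{s,t}\le D_{s,t}$.

The rank-preserving model and the model of Theorem 2 attain the endpoints. Their mixtures are admissible and attain every value in between. ∎

### Proof of formula (10)

Let $|c|\le\lambda h$ and $b=a+\beta h+c$. In (7), we have $b'-a'=c$ and $d=(\lambda h-c)/2$. By symmetry and unimodality, the second term of (7) is the smaller when $b'\ge c/2$, and the first is the smaller otherwise. The two regions contribute equally to (13), so
$$\mathbb E(\Delta^*_{s,t}-\beta h-c)_+=2\int_{c/2}^\infty\{F(x+d)-F(x)\}\,dx=\int_c^{\lambda h}\mathbb P(2\xi>x)\,dx.$$
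Since $|\Delta^*_{s,t}-\beta h|\le\lambda h$, differentiating in $c$ gives (10). ∎

### Proof of Theorem 5

The first statement follows from Theorem 1. The extrema are attained by Fact 2, since fixed marginals with finite second moments make the product uniformly integrable.

For the second statement, let $\Delta$ and $\Delta'$ be the two effects in an admissible model, with quantile functions $q$ and $q'$. By the convex order in Theorem 4, $\int_v^1q\le\int_v^1Q$ for every $v$, with equality at $v=0$. Hence $\int qg\le\int Qg$ for every nondecreasing square-integrable $g$. The same holds for $q'$ and $Q'$. The rearrangement inequality now gives
$$\mathbb E[\Delta\Delta']\le\int qq'\le\int Qq'\le\int QQ'.$$
Applying the same argument to $-\Delta'$ gives the lower bound.

To attain the bounds, let $U$ be uniform and take the two effects to be $(Q(U),Q'(U))$ or $(Q(U),Q'(1-U))$. Then draw $(Y_s,Y_t)$ and $(Y_{s'},Y_{t'})$ from their extremal laws, conditionally on these effects. The two outer constraints of Theorem 1 hold with equality. The middle constraint holds by (1). So this law extends to an admissible model. ∎
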